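\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\fplog}{\mathrm{FP}^{\Sigma_2^P[\log n]}}
\newcommand{\fppar}{\mathrm{FP}^{\Sigma_2^P}_{\|}}
\newcommand{\QSAT}{\mathrm{QSAT}_2}
\newcommand{\dr}{\mathit{dr}}
\newcommand{\db}{\mathit{db}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}

\title{The Complexity of Responsibility: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chockler and Halpern proved that computing the degree of responsibility in a
recursive causal model is $\fplog$-complete. We give a short proof, based on
one identity. From a list of $\exists\forall$ Boolean formulas, $k$ of which
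are false, we build a model in which the degree of responsibility is
$1/(k+2)$. Every variable of the model is either a constant or a copy of a
single switch. The same construction shows that computing blame is
$\fppar$-complete. The model is binary, so both theorems hold even for binary
models, which had been thought to be easier.
\end{abstract}

\section{Introduction}

Two causes of an outcome need not matter equally. If a building has one
generator, the lights depend on it. If it has three, any of which would
suffice, the lights depend on a given generator only after the other two have
failed. \citet{CH} turned this observation into a definition. Roughly
speaking, a cause has \emph{degree of responsibility} $1/(k+1)$ if $k$ changes
are needed before the outcome depends on it, where dependence is understood as
in the definition of causality of \citet{HP01}. Their main theorem says that
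computing this number is $\fplog$-complete in general recursive models.

The upper bound is a binary search; the work lies in the lower bound. Chockler
and Halpern encode the tree of runs of an oracle machine, together with a
binary-to-unary converter, in one quantified formula. They pass through three
optimization problems, SUBSET\_MAXQSAT$_2$, MAXQSAT$_2$, and MINQSAT$_2$.
Finally, they analyze the minimal contingencies in a model with three-valued
variables due to \citet{EL}. The later proof of \citet{ACHI}, which concerns
the updated definition of causality \citep{HP05}, also relies on the hardness
of MINQSAT$_2$.

The proof given here needs none of these optimization problems, and no third
value. The third value serves to forbid a contingency from fixing a universally
quantified variable, which would let a false formula pass for a true one. We
allow this instead. Fixing such a variable counts as a change, and we arrange
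that one change is exactly the price of a false formula, while choosing values
for the existential variables is free. The degree of responsibility then counts
the false formulas in a list, and such a count can spell out all the answers
that an oracle machine receives.

Several ingredients are borrowed. Using a switch to move the universal
variables away from their actual values is the idea of \citet{EL}. The outcome
formula, with its two copies of each existential variable, is adapted from
\citet{ACHI}; see also \citet{AHL}. Recognizing the correct string of oracle
answers by an extremal property goes back to \citet{Krentel}, and is used by
Chockler and Halpern too. Our upper bounds are essentially theirs. What appears
to be new is the charge of one change per false formula, and the resulting
hardness in binary models under the original definition. The only outside
result that the proofs use is the $\Sigma_2^P$-completeness of
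$\exists\forall$ Boolean formulas.

Sections~\ref{sec:models} and~\ref{sec:defs} recall the definitions.
Section~\ref{sec:complexity} contains the proofs. Section~\ref{sec:discussion}
explains how the results bear on earlier statements about binary models.

\section{Causal Models: A Review}\label{sec:models}

A \emph{causal model} $M$ has finitely many \emph{exogenous} variables and a
finite set $\V$ of \emph{endogenous} variables, each with a range of possible
values. Every endogenous variable has an \emph{equation} that gives its value
as a function of the other variables. The model is \emph{binary} if every range
has two elements. A \emph{context} $\vec u$ assigns values to the exogenous
variables.

We consider only \emph{recursive} models, those in which, in each context, the
dependencies among the endogenous variables are acyclic. The equations then
have exactly one solution in context $\vec u$; its entries are the \emph{actual
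values} of the variables.

An \emph{event} $\psi$ is a Boolean combination of statements $Y=y$ with
$Y\in\V$. We write $(M,\vec u)\models\psi$ if the actual values satisfy $\psi$.
The model $M_{\vec Y\gets\vec y}$ results from replacing the equations for
$\vec Y$ by the constants $\vec y$, and
$(M,\vec u)\models[\vec Y\gets\vec y]\psi$ means
$(M_{\vec Y\gets\vec y},\vec u)\models\psi$.

When a model is the input to an algorithm, we assume as usual that values have
names of polynomial length, and that ranges can be recognized and equations
evaluated in polynomial time. Whether
$(M,\vec u)\models[\vec Y\gets\vec y]\psi$ can then be decided in polynomial
time, since $|\V|$ rounds of applying the equations reach the solution.

\section{Causality and Responsibility}\label{sec:defs}

\subsection{Causality}

We use the same definition as \citet[Definition~3.1]{CH}, stated for a single
conjunct, which is the case needed to define responsibility.

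\begin{definition}[Cause]\label{def:cause}
$X=x$ is a \emph{cause} of $\psi$ in $(M,\vec u)$ if the following hold.
\begin{description}
\item[AC1.] $(M,\vec u)\models(X=x)\wedge\psi$.
\item[AC2.] There are a set $\vec W\subseteq\V\setminus\{X\}$, a setting
$\vec w$ of $\vec W$, and a value $x'$ of $X$ such that
\begin{enumerate}
\item[(a)] $(M,\vec u)\models[X\gets x',\vec W\gets\vec w]\neg\psi$, and
\item[(b)] $(M,\vec u)\models
[X\gets x,\vec W\gets\vec w,\vec Z'\gets\vec z^{\,*}]\psi$ for every
$\vec Z'\subseteq\V\setminus(\vec W\cup\{X\})$, where $\vec z^{\,*}$ lists the
actual values of $\vec Z'$.
\end{enumerate}
\end{description}
\end{definition}

We call a triple $(\vec W,\vec w,x')$ satisfying (a) and (b) a \emph{witness},
and say that the variables in $\vec Z'$ are \emph{reset}. Taking
$\vec Z'=\emptyset$ shows that $x'\ne x$ in every witness. For the same reason
the empty conjunction never satisfies AC2, so the minimality condition AC3 of
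the general definition holds automatically here.

\subsection{Responsibility}

The \emph{cost} of a witness is the number of variables in $\vec W$ to which
$\vec w$ gives a value other than the actual one. In particular, holding a
variable at its actual value is free.

\begin{definition}[Degree of Responsibility]\label{def:resp}
If $X=x$ is a cause of $\psi$ in $(M,\vec u)$ and the least cost of a witness
is $c$, then $\dr((M,\vec u),X=x,\psi)=1/(c+1)$. If it is not a cause, then
$\dr((M,\vec u),X=x,\psi)=0$.
\end{definition}

The following example shows the mechanism of the proof.

\begin{example}\label{ex}
Take binary variables with equations $X=0$, $C=0$, and $D=C$, and let $\psi$ be
$(C=0)\vee(X\ne D)$. A witness for $X=0$ must set $C$ to $1$. Then $D$ becomes
$1$, and $\psi$ depends on $X$. But resetting $D$ to $0$ would violate AC2(b),
so the witness must also fix $D$, and by AC2(a) it must fix $D$ at $1$. This is
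a second change, even though $D$ would have been $1$ anyway. The degree of
responsibility of $X=0$ is therefore $1/3$.
\end{example}

\subsection{Blame}

An \emph{epistemic state} consists of a finite set $\K$ of pairs $(M,\vec u)$
and a probability distribution $\Pr$ on $\K$. As an input, it is given by
listing the pairs with their probabilities, which are rational.

\begin{definition}[Blame]
The \emph{degree of blame} of setting $X$ to $x$ for $\psi$ is
\[
\db(\K,\Pr,X\gets x,\psi)=
\sum_{(M,\vec u)\in\K}\Pr(M,\vec u)\cdot\dr((M_{X\gets x},\vec u),X=x,\psi).
\]
\end{definition}

\section{The Complexity of Responsibility and Blame}\label{sec:complexity}

\subsection{The complexity of responsibility}

The class $\fplog$ consists of the functions computable in polynomial time with
$O(\log n)$ queries to a $\Sigma_2^P$ oracle on inputs of length $n$. Hardness
refers to the metric reductions of \citet{Krentel}: $f$ reduces to $g$ if
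$f(\sigma)=s(\sigma,g(r(\sigma)))$ for polynomial-time functions $r$
and~$s$.\footnote{Chockler and Halpern leave the first argument of $s$
implicit; their $s$, like ours, reruns the oracle machine on $\sigma$. The
argument cannot be dropped, since $\dr(r(\sigma))$ takes only polynomially many
values on inputs of length $n$.}

An \emph{$\exists\forall$-formula} is a closed formula
$\exists\vec A\,\forall\vec B\,\varphi$, where $\varphi$ is propositional. The
set $\QSAT$ of true $\exists\forall$-formulas is $\Sigma_2^P$-complete under
polynomial-time many-one reductions \citep{Stockmeyer,Wrathall}. We first show
that counting false formulas is hard, and then that responsibility counts them.

\begin{lemma}\label{lem:count}
Computing the number of false formulas in a list of
$\exists\forall$-formulas is $\fplog$-hard.
\end{lemma}

\begin{proof}
Let $f\in\fplog$ be computed by a machine $T$ that asks whether
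$\exists\forall$-formulas are true. By adding a clock, a query counter, and
dummy queries, we may assume that on input $\sigma$, whatever answers it
receives, $T$ halts in polynomial time after exactly $q=O(\log|\sigma|)$
queries. Write $0$ for ``true'' and $1$ for ``false'', and read a string of $q$
answers as a binary number, with the first answer most significant. Let $a^*$
be the string of correct answers.

Call a string $a$ \emph{sound} if, when $T$ is run on $\sigma$ with answers
$a$, every query that is answered ``true'' is true. Then $a^*$ is the least
sound string. Indeed, it is sound; and if $a<a^*$, then at the first position
where they differ, the two runs ask the same query, which is false, and $a$
answers ``true''.

Thus $a^*\le t$ iff some $a\le t$ is sound. This is a $\Sigma_2^P$ property of
$(\sigma,t)$: guess $a$ and values for the existential variables of the queries
that $a$ answers ``true'', and check those queries for all values of their
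universal variables. By the completeness of $\QSAT$, we can compute in
polynomial time, for each of the polynomially many $t\in\{0,\dots,2^q-1\}$, an
$\exists\forall$-formula that is true iff $a^*\le t$. Exactly $a^*$ of these
formulas are false. Given this number, we obtain $f(\sigma)$ by running $T$ on
$\sigma$ with answers $a^*$.
\end{proof}

\begin{lemma}\label{lem:model}
From $\exists\forall$-formulas $\Phi_1,\dots,\Phi_N$ one can construct in
polynomial time a binary recursive model $M$, a context $\vec u$, and an event
$\psi$ such that, if $k$ of the formulas are false, then
\[
\dr((M,\vec u),X=0,\psi)=\frac1{k+2}.
\]
\end{lemma}

\begin{proof}
Write $\Phi_j=\exists\vec A_j\,\forall\vec B_j\,\varphi_j$, renaming variables
so that no two formulas share one. We may assume that $\vec B_j$ contains a
variable $D_j$ such that $\varphi_j$ holds whenever $D_j=1$: replacing
$\varphi_j$ by $D_j\vee\varphi_j$, for a new universal variable $D_j$, does not
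affect the truth of $\Phi_j$. Let $\vec A=\bigcup_j\vec A_j$ and
$\vec B=\bigcup_j\vec B_j$.

The endogenous variables of $M$ are $X$, $C$, the variables in
$\vec A\cup\vec B$, and a twin $A'$ of each $A\in\vec A$. All have range
$\{0,1\}$. The equations ignore the context; they are
\[
X=0,\qquad C=0,\qquad Y=C\ \text{ for every other }Y\in\V.
\]
Reading each propositional variable $Y$ as the event $Y=1$, put
\begin{align*}
\theta&=(C=1)\wedge\bigwedge_{A\in\vec A}(A\ne A'),\\
\psi&=\neg\theta\ \vee\ \Bigl(X=0\wedge\bigwedge_{j=1}^N\varphi_j\Bigr)
\ \vee\ \Bigl(X=1\wedge\bigvee_{B\in\vec B}B=0\Bigr).
\end{align*}
All actual values are $0$, so AC1 holds. We show that the least cost of a
witness is $k+1$.

\medskip\noindent\emph{Some witness has cost $k+1$.}
Choose an assignment $\alpha$ to $\vec A$ under which
$\forall\vec B_j\,\varphi_j$ holds for every true $\Phi_j$. Let
$\vec W\gets\vec w$ do the following:
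\begin{itemize}
\item set $C$ to $1$, and set $D_j$ to $1$ for each false $\Phi_j$;
\item for each $A\in\vec A$, hold $A$ at $0$ if $\alpha(A)=0$, and hold $A'$ at
$0$ otherwise.
\end{itemize}
The first item costs $k+1$ and the second is free. Under
$[X\gets1,\vec W\gets\vec w]$, every remaining variable is $1$. So $\theta$
holds and no variable in $\vec B$ is $0$, which gives AC2(a). For AC2(b), set
$X$ to $0$ and reset any variables outside $\vec W$. If $\theta$ fails, then
$\psi$ holds. If $\theta$ holds, then $\vec A$ has the values $\alpha$. Hence
every $\varphi_j$ holds, by the choice of $\alpha$ if $\Phi_j$ is true and
because $D_j=1$ if it is false. Again $\psi$ holds.

\medskip\noindent\emph{Every witness has cost at least $k+1$.}
Let $(\vec W,\vec w,1)$ be a witness. By AC2(a), under
$[X\gets1,\vec W\gets\vec w]$ the event $\theta$ holds and every variable in
$\vec B$ is $1$. So $C\in\vec W$, and $C$ and each variable in
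$\vec W\cap\vec B$ contribute $1$ to the cost. It remains to show that $\vec W$
meets $\vec B_j$ whenever $\Phi_j$ is false.

Suppose that $\vec W\cap\vec B_j=\emptyset$. Set $X$ to $0$ instead of $1$, and
reset a set $\vec Z'\subseteq\vec B_j$. No variable depends on $X$ or on
$\vec B_j$, so nothing else moves: $\theta$ still holds, and $\vec A_j$ keeps
its values. By AC2(b), $\varphi_j$ holds. But $\vec B_j$ is now $0$ on
$\vec Z'$ and $1$ elsewhere, so as $\vec Z'$ varies, $\vec B_j$ runs through
all assignments. Hence $\Phi_j$ is true.
\end{proof}

The theorem of \citet[Theorem~4.3]{CH} follows, with the binary case added.

\begin{theorem}\label{thm:resp}
The function $\dr$ is $\fplog$-complete on general recursive models, and
remains so on binary recursive models.
\end{theorem}

\begin{proof}
For membership, check AC1 in polynomial time. Whether there is a witness of
cost at most $c$ is a $\Sigma_2^P$ question: guess $(\vec W,\vec w,x')$, check
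its cost and AC2(a), and check AC2(b) for all $\vec Z'$. The least cost is one
of $0,\dots,|\V|-1$, or else there is no witness. Binary search decides among
these possibilities with $\lceil\log_2(|\V|+1)\rceil$ queries.

Hardness is immediate from Lemmas~\ref{lem:count} and~\ref{lem:model}.
\end{proof}

\subsection{The complexity of blame}

The class $\fppar$ consists of the functions computable in polynomial time with
nonadaptive queries to a $\Sigma_2^P$ oracle. As in \citet[Theorem~4.4]{CH}, we
use geometric probabilities to record many answers in one expectation.

\begin{theorem}\label{thm:blame}
The function $\db$ is $\fppar$-complete on general recursive models, and
remains so on binary recursive models.
\end{theorem}

\begin{proof}
For membership, ask in parallel, for each $(M,\vec u)\in\K$ and each $c<|\V|$,
whether there is a witness of cost at most $c$ in $(M_{X\gets x},\vec u)$.
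Together with AC1, the answers determine every term of the sum defining $\db$.

For hardness, it suffices to recover the truth values of
$\exists\forall$-formulas $\Phi_1,\dots,\Phi_N$ from one degree of blame. Take
$M$, $\vec u$, and $\psi$ from the proof of Lemma~\ref{lem:model}. Let $M_j$ be
$M$ with the equation for $D_i$ replaced by $D_i=1$ for all $i\ne j$. Setting
$X$ to $0$ leaves $M_j$ unchanged, and AC1 still holds.

The witness constructed in that proof is a witness in $M_j$, by the same
argument. Setting $D_i$ to $1$ is now free for $i\ne j$, so its cost is $1$ if
$\Phi_j$ is true and $2$ otherwise. Since $C$ and the variables in $\vec B_j$
still have actual value $0$, the second half of the proof shows that every
witness pays for $C$ and, if $\Phi_j$ is false, for a variable in $\vec B_j$.
So the degree of responsibility in $(M_j,\vec u)$ is $1/2$ if $\Phi_j$ is true
and $1/3$ otherwise.

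Let $\K$ consist of the pairs $(M_j,\vec u)$, with probabilities
$2^{j-1}/(2^N-1)$. Then
\[
6\,(2^N-1)\Bigl(\frac12-\db(\K,\Pr,X\gets0,\psi)\Bigr)
=\sum_{j:\ \Phi_j\text{ is false}}2^{j-1},
\]
and the binary digits of this integer give all $N$ truth values.
\end{proof}

\section{Discussion}\label{sec:discussion}

The binary case deserves a comment. \citet{EL} showed that deciding causality
is NP-complete in binary models. By contrast, Lemma~\ref{lem:model} with $N=1$
shows that deciding whether the degree of responsibility is at least $1/2$ is
$\Sigma_2^P$-hard in these models. There is no conflict: in our model $X=0$ is
always a cause, and only the cost is in question.

There is a conflict with the statements in \citet{CH} that, in binary models,
responsibility is in $\mathrm{FP}^{\mathrm{NP}[\log n]}$ and blame is in
$\mathrm{FP}^{\mathrm{NP}}_{\|}$. With the definitions of that paper, which are
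the ones used here, either statement would imply
$\Sigma_2^P=\mathrm{P}^{\mathrm{NP}}$, by Theorems~\ref{thm:resp}
and~\ref{thm:blame}. Both are therefore false unless the polynomial hierarchy
collapses.

The bound for responsibility is quoted there from \citet{CHK}, whose
Definitions~2.2 and~2.3 omit the resets from AC2(b) and minimize $|\vec W|$.
Our results do not affect their theorem about that quantity. In binary models,
omitting the resets preserves the notion of cause, as Eiter and Lukasiewicz
proved, but it does not preserve the degree of responsibility. In
Example~\ref{ex} it turns $1/3$ into $1/2$.

It is the resets that matter, and not the way a witness is measured. If we keep
Definition~\ref{def:cause} but charge for every variable in $\vec W$, then the
least cost in Lemma~\ref{lem:model} becomes $|\vec A|+k+1$, since every witness
must also contain a member of each pair $\{A,A'\}$. Thus
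Theorem~\ref{thm:resp} holds for this measure as well. We make no claim here
about the later variants of the definition of causality, for which see
\citet{ACHI} and \citet{AHL}.

\end{document}
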